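# What Over-the-Air Aggregation Hides in Energy Sharing When the Market Sensitivity Varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy sharing platform needs only the sum of the prosumers' bids, and over-the-air (OTA) aggregation delivers this sum directly. The remaining privacy risk has been attributed to the spatial resolution of the base station. In this paper, we ask what the aggregate itself discloses when the platform varies the market sensitivity. We assume fixed, nonincreasing Lipschitz net demand curves and exact knowledge of the mean received signal at all prices. For an interval of sensitivities, we determine all communities that the platform cannot tell apart. With one antenna, the unlabeled net demands are revealed unless two or more of them follow the eigenvalues of a symmetric matrix pencil. For quadratic prosumers with distinct slopes, the consistent net demand vectors are exactly those that majorize the true one. With $N_r\ge2$ antennas, a fixed combiner and almost every channel, every curve is revealed together with its owner, except for the intercepts in groups of at least $2N_r$ parallel affine curves. Finally, for $I$ piecewise analytic curves that are known at low prices, any $I$ sensitivities reveal the unlabeled net demands to one antenna, and this number is optimal. No result assumes generic preferences.

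## I. Introduction

Households with their own generation and storage increasingly trade through local platforms. In the energy sharing mechanism of [1], [2], the platform announces a market sensitivity $a$ and a tentative price. Each prosumer replies with a scalar bid, and the price is updated from the sum of the bids. Gu, Weng, and Chen [1] implement this exchange by OTA aggregation. They treat each prosumer's net demand as private and show that a base station (BS) with enough antennas can extract it by beamforming.

Suppose instead that the BS has one antenna, or far fewer antennas than there are prosumers. What does the aggregate then hide? For price takers, the sum of the bids reveals the total net demand curve and nothing about how it is divided. The prosumers in this game are strategic, however. Each reduces its trade by an amount that depends on its own net demand and on $a$. The response of the sum to $a$ therefore carries information about the squares, cubes and higher powers of the individual net demands. This paper determines exactly how much.

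### A. Related Work

*1) Privacy of Aggregation:* Multi-antenna receivers increase the leakage of OTA aggregation in federated learning [3] and in energy sharing [1], where the attack weakens as the number of users per antenna grows. Attacks on ideal aggregation have used varying participation [4] or different messages to different users [5]. *These attacks need some means of treating users differently.* Our single-antenna platform sends the same messages to a fixed set of users and weights their replies equally.

*2) Identification in Imperfect Markets:* Bresnahan [6] and Lau [7] use rotations of demand to identify market conduct from aggregate data. Varying $a$ is a rotation of this kind. *Their target is a conduct parameter*, whereas ours is a collection of unknown individual functions.

*3) Traces of Curves and Tomography:* The closest mathematical work is the converse of Abel's theorem, which forces analytic arcs with a vanishing or affine trace to lie on an algebraic curve [8]–[10]. Our use of the Burgers equation and of Hankel matrices comes from this literature; see in particular [10], [11]. Rényi [12] and Heppes [13] studied how many projections determine a finite point set, and our lower bound adapts the switching components of discrete tomography [14]. To our knowledge, *these works neither classify the monotone real curves with equal traces nor give the number of directions needed to determine such curves*.

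### B. Contributions and Organization

Our main contributions are as follows.

1) *Exact Description of the Leakage:* For an interval of sensitivities, we characterize all pairs of communities with the same mean received signal at all prices. Theorem 1 covers one antenna. Theorem 2 covers two or more antennas, for a fixed combiner and almost every channel. Both hold for any number of prosumers.

2) *Sharp Number of Sensitivities:* For piecewise analytic curves that are known at low prices, $I$ sensitivities are sufficient and, in the worst case, necessary for one antenna to recover the unlabeled net demands (Theorem 3). The curves may cross, touch or coincide.

These are identification results. They describe what long observation reveals and do not contradict the finite-horizon differential privacy (DP) bound of [1].

Section II recalls the game, and Section III describes what the BS observes. Section IV states the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

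## II. Energy Sharing Game

There are $I\ge2$ prosumers. Prosumer $i$ has a strongly convex cost $f_i$ and a strongly concave utility $u_i$, possibly restricted to intervals. Define the price impact

$$s=\frac{1}{a(I-1)}>0 .$$

Choosing $a$ is the same as choosing $s$. At price $\lambda$, prosumer $i$ solves

$$\max_{p_i,d_i}\; u_i(d_i)-f_i(p_i)-\lambda(d_i-p_i)-\tfrac s2(d_i-p_i)^2 \tag{1}$$

and bids $b_i=q_i+a\lambda$, where $q_i=d_i-p_i$ is its net demand [1], [2].

Let $D_i(x)$ be the net demand it would choose as a price taker at price $x$. This function is nonincreasing and Lipschitz. The optimality conditions of (1) are those of a price taker at the price $\lambda+sq_i$. Hence $q_i(\lambda,s)$ is the unique solution of

$$q_i=D_i(\lambda+sq_i). \tag{2}$$

Geometrically, $q_i$ is the height at which the line $x=\lambda+sq$ meets the graph of $D_i$. It is locally Lipschitz in $(\lambda,s)$. If $D_i$ has Lipschitz constant $\ell$, the difference quotients of $-q_i(\cdot,s)$ lie in $[0,\ell/(1+s\ell)]$. The equilibrium price is a zero of the aggregate

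$$Q(\lambda,s)=\sum_i q_i(\lambda,s).$$

**Definition 1.** A *community* is an $I$-tuple of nonincreasing Lipschitz functions $D_i:\mathbb R\to\mathbb R$. Its *profile* is the multiset-valued function $\mathcal D(x)=\{D_1(x),\dots,D_I(x)\}$. It is *capacity-limited* if every $D_i$ is bounded and $D_i(-\infty)>0>D_i(+\infty)$.

Every such curve $D$ arises from (1) if nonsmooth costs are allowed: take the marginal utility and marginal cost to be the inverse graphs of $D/2$ and $-D/2$. If $D$ is $C^1$ with slope between two negative constants, these functions satisfy Assumptions 1–2 of [1].

By (2), for every real $z$,

$$\#\{i:q_i(\lambda,s)=z\}=\#\{i:D_i(\lambda+sz)=z\}. \tag{3}$$

Thus the profile determines the unlabeled list of net demands at every price and sensitivity, including at equilibrium.

## III. Observations at the Base Station

### A. OTA Aggregation

Let $\mathbf h_i\in\mathbb C^{N_r}$ be the constant channel of prosumer $i$, and let $\mathbf f_0$ be the receive combiner. With the pre-equalization of [1], the signal received in round $k$ is

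$$\mathbf y^k=\sqrt\eta\sum_i\mathbf g_i b_i^k+\mathbf w^k,\qquad \mathbf g_i=\frac{\mathbf h_i}{\mathbf f_0^{\mathsf H}\mathbf h_i}.$$

Here $\eta>0$ is a normalization, and the i.i.d. centered Gaussian vectors $\mathbf w^k$ collect the artificial and channel noise. The next price is $\operatorname{Re}(\mathbf f_0^{\mathsf H}\mathbf y^k)/(aI\sqrt\eta)$, which equals $T(\lambda^k)$ plus noise, where

$$T(\lambda)=\lambda+\frac{Q(\lambda,s)}{aI}.$$

The BS knows the channels and the price. The mean received signal is therefore equivalent to

$$\mathbf Y(\lambda,s)=\sum_i\mathbf g_i\,q_i(\lambda,s).$$

For $N_r=1$, we have $\mathbf Y=Q$.

### B. Adversarial Model

The platform follows the protocol but runs it with several sensitivities, while preferences stay fixed. We say that a feature of the community is *revealed* if all communities with the same $\mathbf Y$, at all prices and at the sensitivities used, share that feature.

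The platform need not manipulate the price to learn $\mathbf Y$, because the noise makes the price explore every interval.

**Proposition 1.** Fix $s$ and run the iteration without stopping or clipping bids. Suppose that the price noise has positive variance and that $|T(\lambda)|\le|\lambda|-c$ for some $c>0$ and all large $|\lambda|$. Then, almost surely, the received signals determine $\mathbf Y(\cdot,s)$, and the public prices alone determine $Q(\cdot,s)$.

The proof is in Appendix A. The condition on $T$ holds when $T$ is a contraction, as in [1, Theorem 1], and for every capacity-limited community.

A single sensitivity leaves much hidden. Translating the graph of $D_i$ by $\delta_i(s,1)$ adds $\delta_i$ to $q_i(\cdot,s)$. Every shift with $\sum_i\delta_i\mathbf g_i=0$ is therefore invisible. The $\mathbf g_i$ lie in the real space $\{\mathbf g:\mathbf f_0^{\mathsf H}\mathbf g\in\mathbb R\}$ of dimension $2N_r-1$, so nonzero invisible shifts exist whenever $I\ge2N_r$.

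## IV. Leakage under Varying Market Sensitivity

Tildes refer to a second community, and $S\subset(0,\infty)$ is a nonempty open interval.

### A. Preliminaries on Moments

**Lemma 1.** For real weights $c_i$, let $\Delta_k=\sum_i c_i(q_i^k-\tilde q_i^k)$, where $k$ is an exponent. In the sense of distributions,

$$\partial_\lambda^{k-1}\Delta_k=k\,\partial_s^{k-1}\Delta_1 . \tag{4}$$

If $\Delta_1=0$ on $\mathbb R\times S$, then $\Delta_k(\cdot,s)$ is a polynomial for every $k\ge1$ and $s\in S$.

*Proof.* By (2), a response $q=q_i(\lambda,s)$ satisfies $q_i(\lambda-tq,s+t)=q$. Hence $\partial_sq_i=q_i\,\partial_\lambda q_i$ almost everywhere, which is the Burgers equation. Since $q_i$ is locally Lipschitz,

$$\partial_s\bigl(q_i^k/k\bigr)=\partial_\lambda\bigl(q_i^{k+1}/(k+1)\bigr)$$

as distributions. Summing and iterating gives (4).

If $\Delta_1=0$ and $k\ge2$, then $\int\psi(s)\Delta_k(\lambda,s)\,ds$ is a polynomial of degree at most $k-2$ for each test function $\psi$ on $S$. Let $\psi$ concentrate at a point and use continuity. $\square$

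### B. One Antenna

Let $B$ and $\Gamma$ be real symmetric $n\times n$ matrices with $\Gamma\succeq0$. By Weyl's inequalities, the ordered eigenvalues of $B-x\Gamma$ are nonincreasing Lipschitz functions of $x$.

**Definition 2.** A community contains a *spectral group* of size $n$ if, for some such pair, $\operatorname{spec}(B-x\Gamma)$ is a sub-multiset of $\mathcal D(x)$ for every $x$.

Quadratic prosumers correspond to diagonal matrices. In general, put

$$E_s=(\mathrm{Id}+s\Gamma)^{-1/2},\qquad M(\lambda,s)=E_s(B-\lambda\Gamma)E_s .$$

Then

$$E_s\bigl(B-(\lambda+sz)\Gamma-z\,\mathrm{Id}\bigr)E_s=M(\lambda,s)-z\,\mathrm{Id}. \tag{5}$$

Comparing kernel dimensions and using (3), the net demands of the group are the eigenvalues of $M(\lambda,s)$. Their sum is

$$\operatorname{tr}M(\lambda,s)=\sum_\gamma\frac{\operatorname{tr}(\Pi_\gamma B)-\lambda\gamma\operatorname{rank}\Pi_\gamma}{1+s\gamma}, \tag{6}$$

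where $\Pi_\gamma$ projects onto the eigenspace of $\Gamma$ with eigenvalue $\gamma$. In an eigenbasis of $\Gamma$, the off-diagonal entries of $B$ thus affect the individual trades but never the aggregate. The next theorem shows that (6) accounts for all ambiguity. We write $\uplus$ for the union of multisets.

**Theorem 1.** For two communities, the following are equivalent.

(i) $Q=\tilde Q$ on $\mathbb R\times S$.

(ii) $Q=\tilde Q$ on $\mathbb R\times(0,\infty)$.

(iii) There are real symmetric matrices $\Gamma\succeq0$, $B$ and $\tilde B$ of a common size $n\ge0$, with $\operatorname{tr}\Pi_\gamma(B-\tilde B)=0$ for every eigenvalue $\gamma$ of $\Gamma$, and multisets $\mathcal C(x)$ such that for every $x$,

$$\mathcal D(x)=\operatorname{spec}(B-x\Gamma)\uplus\mathcal C(x),\qquad \tilde{\mathcal D}(x)=\operatorname{spec}(\tilde B-x\Gamma)\uplus\mathcal C(x). \tag{7}$$

**Corollary 1.** The aggregate on $\mathbb R\times S$ reveals the profile if and only if the community contains no spectral group of size two or more. In particular, it reveals the profile of every capacity-limited community.

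Recall that a vector *majorizes* another if their sums agree and, for each $k$, its $k$ largest entries have at least as large a sum.

**Corollary 2.** Let $D_i(x)=\beta_i-\gamma_ix$ with distinct $\gamma_i>0$. The profiles with the same aggregate on $\mathbb R\times S$ are exactly

$$\operatorname{spec}\bigl(\tilde B-x\operatorname{diag}(\gamma_1,\dots,\gamma_I)\bigr),$$

where $\tilde B$ is symmetric with diagonal $\beta$. Each is realized by prosumers satisfying Assumptions 1–2 of [1]. At any given $(\lambda,s)$, the consistent net demand vectors are exactly those that majorize the true one.

The proofs are in Appendix B.

### C. Two or More Antennas

For $N_r\ge2$, consider the following conditions.

- **(G1)** No nontrivial integer combination of the $\mathbf g_i$ vanishes.
- **(G2)** Any $2N_r-1$ or fewer of the $\mathbf g_i$ are linearly independent over $\mathbb R$.

For fixed $\mathbf f_0$, the violations form a countable union of proper algebraic subsets of $\{\mathbf g:\mathbf f_0^{\mathsf H}\mathbf g=1\}^I$. Both conditions therefore hold for almost every channel. The exceptional set does not depend on the community.

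**Theorem 2.** Assume (G1). Then $\mathbf Y=\tilde{\mathbf Y}$ on $\mathbb R\times S$ if and only if $\tilde D_i=D_i+\delta_i$ for constants $\delta_i$ such that $\delta_i=0$ whenever $D_i$ is not affine, and

$$\sum_{i:\;D_i\text{ affine with slope }-\gamma}\delta_i\,\mathbf g_i=0\qquad\text{for every }\gamma\ge0. \tag{8}$$

If (G2) also holds, the labeled curve $D_i$ is revealed unless it is one of at least $2N_r$ affine curves with a common slope.

The proof is in Appendix C. Thus two antennas reveal every labeled curve in an arbitrarily large community, provided that no four curves are parallel lines.

### D. Number of Sensitivities

Call a curve *piecewise analytic* if, for every $x_0$, it is given by a convergent power series in $x-x_0$ on some interval $[x_0,x_0+\epsilon)$. This includes piecewise quadratic costs with capacity limits and any finite number of devices.

**Theorem 3.**

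(a) Let two communities have piecewise analytic curves and equal profiles at all sufficiently low prices. If $Q(\cdot,s)=\tilde Q(\cdot,s)$ for $I$ distinct values of $s$, then their profiles are equal.

(b) For any $I-1$ distinct values $s_1,\dots,s_{I-1}$, there are two piecewise linear, capacity-limited communities that agree outside a bounded price interval and have the same aggregate at every $s_j$, but have different lists of equilibrium net demands at $s_1$.

The low-price condition holds, for example, when every prosumer eventually buys up to a publicly registered connection limit. In two common cases it can be dropped.

**Corollary 3.** Among communities whose curves are piecewise analytic and affine at sufficiently low prices, the profile is determined by the aggregate at

(a) any $I$ sensitivities, if the true low-price slopes are distinct;

(b) any $2I$ sensitivities, if the true community is capacity-limited.

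The proofs are in Appendix D.

### E. Stability Analysis

When the curves are known at low prices, the argument of Lemma 1 gives an explicit attack. Differentiating $Q$ in $s$ and integrating in $\lambda$ yields the first $I$ power sums of the net demands. Newton's identities then give a polynomial whose roots are the net demands. This procedure tolerates errors, although the tolerance deteriorates with $I$.

**Proposition 2.** Let all curves be $\ell$-Lipschitz, with $|D_i(x_0)|\le\ell$ and $D_i=\tilde D_i$ on $(-\infty,x_0]$. Suppose that $|Q-\tilde Q|\le\delta\le1$ on $(-\infty,\lambda_1]\times[s_0,2s_0]$. Then the sorted net demands at $(\lambda_1,s_0)$ differ by at most $C\delta^{1/I^2}$, where $C$ depends only on $I,\ell,x_0,\lambda_1,s_0$. In general, no such bound holds with an exponent above $1/I$.

The proof is in Appendix E.

## V. Case Study

Both examples are evaluated in closed form.

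### A. Two Prosumers

Let $D_1(x)=-x$ and $D_2(x)=-3x$. For $t>0$, compare them with

$$\tilde D_\pm(x)=-2x\pm\sqrt{x^2+t^2}.$$

The new graphs form the hyperbola $(q+x)(q+3x)=t^2$. Substituting $x=\lambda+sq$ gives a quadratic in $q$ whose two leading coefficients do not involve $t$. The sum of its roots, which is the aggregate, is therefore the same for both communities.

The equilibrium price is $0$ in both. The first community does not trade, while the second trades $t/\sqrt{(1+s)(1+3s)}$ units. A one-antenna platform cannot distinguish them at any sensitivity.

### B. The Three-Prosumer Community of [1]

The coefficients in [1, Table I] give

$$\gamma=\left(\tfrac{1000}{9},\tfrac{625}{6},\tfrac{750}{7}\right),\qquad\beta\approx(75.69,\,46.46,\,44.46).$$

At $a=100$, the equilibrium price is about $0.5158$, and the net demands are about $(11.82,-4.78,-7.03)$ kWh.

By Corollary 2, a one-antenna platform that assumes no functional form learns exactly three things about these trades. They sum to zero, the largest purchase is at least $11.82$ kWh, and the largest sale is at least $7.03$ kWh. For example, $(30,0,-30)$ is consistent with all its observations.

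If the platform knows that the costs and utilities are quadratic, three sensitivities reveal the three curves by Corollary 3. With a second antenna satisfying (G1) and an interval of sensitivities, it needs no such knowledge and also learns who owns each curve.

## VI. Conclusion

Strategic bidding makes the aggregate informative about individuals once the market sensitivity varies. Given the exact mean signal at all prices, we found the following.

(1) Over an interval of sensitivities, only spectral groups can hide their unlabeled net demands from one antenna.

(2) Over such an interval, with a fixed combiner and almost every multi-antenna channel, only intercepts of parallel affine curves can remain hidden.

(3) For piecewise analytic curves known at low prices, one antenna needs exactly $I$ sensitivities in the worst case.

A binding commitment to a single sensitivity is therefore itself a privacy measure when $I\ge2N_r$. We have not determined whether finitely many sensitivities suffice for all Lipschitz curves known at low prices. The worst-case number for unknown capacity limits, between $I$ and $2I$, and the stability exponent, between $1/I^2$ and $1/I$, also remain open.

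## Appendix A: Proof of Proposition 1

Let $v$ be the variance of the price noise. Outside some compact interval $K$,

$$\mathbb E[(\lambda^{k+1})^2\mid\lambda^k]=T(\lambda^k)^2+v\le(\lambda^k)^2-1 .$$

The expected time to reach $K$ is thus finite from every starting point, so $K$ is visited infinitely often. From $K$, the probability of entering a given open interval $J$ in one step is bounded below. Almost surely, every such $J$ with rational endpoints is therefore visited infinitely often.

The visits to $J$ are stopping times, so the fresh noise terms in those rounds are i.i.d. By the strong law and Lipschitz continuity, every limit point of the average of $\mathbf y^k$ over those rounds is within $O(|J|)$ of the mean signal at any price in $J$. Shrinking $J$ recovers $\mathbf Y(\cdot,s)$. Averaging $\lambda^{k+1}$ instead recovers $T$, and hence $Q(\cdot,s)$. $\square$

## Appendix B: Proofs of Theorem 1 and Corollaries 1–2

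We first need a form of Fatou's lemma on rational power series.

**Lemma 2.** Let $\Phi=\sum_{k\ge0}\phi_k(\lambda)z^{-k}$ with $\phi_k\in\mathbb R[\lambda]$. Suppose that, for every real $\lambda$, this is the expansion of a rational function of $z$ whose denominator has degree at most a fixed $m$. Then $\Phi=U/V$ with $U,V\in\mathbb R[\lambda,z]$, where $V$ is monic in $z$, and $U(\lambda,\cdot)$ and $V(\lambda,\cdot)$ are coprime for all but finitely many $\lambda$.

*Proof.* By Kronecker's criterion, such a series over a field is rational if and only if its Hankel matrix $(\phi_{j+k+1})$ has finite rank, and the rank is then the degree of the reduced denominator. All minors of size $m+1$ vanish at every real $\lambda$, hence identically.

With $w=1/z$, we thus have $\Phi=A(w)/C(w)$ for coprime polynomials over $\mathbb R(\lambda)$. Scale them so that the coefficients of $C$ lie in $\mathbb R[\lambda]$ and have no common factor. Then $A=C\Phi$ also has coefficients in $\mathbb R[\lambda]$.

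Bézout's identity gives $XA+ZC=\rho$ with $X,Z\in\mathbb R[\lambda,w]$ and $0\ne\rho\in\mathbb R[\lambda]$. Thus $C\Psi=\rho$, where $\Psi=X\Phi+Z$. Modulo an irreducible factor of $\rho$, the power series in $w$ form an integral domain and $C$ is nonzero. That factor therefore divides every coefficient of $\Psi$. Cancelling the factors one by one shows that $C$ is a unit of $\mathbb R[\lambda][[w]]$, so we may take $C(0)=1$.

Multiply $A$ and $C$ by $z^{\max(\deg A,\deg C)}$ to obtain $U$ and $V$. They are coprime over $\mathbb R(\lambda)$, so their resultant has finitely many zeros. $\square$

We also use the Helton–Vinnikov theorem in the form of the Lax conjecture [15], [16]. Let $p(z,\lambda,t)$ be a real homogeneous polynomial of degree $n$ with $p(1,0,0)=1$ that has only real roots in $z$ for all real $(\lambda,t)$. Then $p=\det(z\,\mathrm{Id}+\lambda G-tN)$ for real symmetric $n\times n$ matrices $G$ and $N$.

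*Proof of Theorem 1.* Under (iii), equations (3) and (5) show that the two lists of net demands consist of a common part together with $\operatorname{spec}M$ and $\operatorname{spec}\tilde M$, respectively. By (6), their sums agree. This proves (ii), which implies (i). Now assume (i) and fix $s_0\in S$.

**Step 1: Removing the common part.** Let $P(\lambda,z)=\prod_i(z-q_i(\lambda,s_0))$, and define $\tilde P$ likewise. With unit weights in Lemma 1,

$$\frac{P}{\tilde P}=\exp\Bigl(-\sum_{k\ge1}\frac{\Delta_k(\lambda,s_0)}{k\,z^k}\Bigr).$$

The coefficients of this series are polynomials in $\lambda$. Lemma 2 gives $P/\tilde P=U/V$. Since the series starts with $1$, both $U$ and $V$ are monic in $z$, of the same degree $n$.

For all but finitely many $\lambda$, coprimality shows that $U$ divides $P$ and $V$ divides $\tilde P$, with the same quotient. Division by a monic polynomial is continuous in the coefficients, so this holds for every $\lambda$. If $n=0$, then (3) gives (iii). Assume $n\ge1$.

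**Step 2: Constructing the pencils.** The roots of $U(\lambda,\cdot)$ are among the $q_i(\lambda,s_0)$, so they are real and $O(1+|\lambda|)$. The coefficient of $z^{n-k}$ therefore has degree at most $k$ in $\lambda$, and $U$ has total degree $n$. Its homogenization is real-rooted in $z$ for $t\ne0$ by scaling, and for $t=0$ by continuity. Hence

$$U=\det(z\,\mathrm{Id}+\lambda G-N).$$

Divide the roots by $-\lambda$ and let $\lambda\to\infty$. The slope bound after (2) gives $0\preceq G\prec\mathrm{Id}/s_0$. Set

$$\Gamma=G(\mathrm{Id}-s_0G)^{-1},\qquad B=E_{s_0}^{-1}NE_{s_0}^{-1}.$$

Then $M(\lambda,s_0)=N-\lambda G$, whose spectrum is the root multiset of $U$. The same construction for $V$ gives $(\tilde B,\tilde\Gamma)$. For each point $(x,z)$, apply (3) and (5) at $\lambda=x-s_0z$. This gives (7), with $\tilde\Gamma$ in the second equation.

**Step 3: Matching the pencils.** By (i), the two traces (6) agree on $\mathbb R\times S$. The functions $s\mapsto1/(1+s\gamma)$, $\gamma\ge0$, are linearly independent. Comparing coefficients of $\lambda$ shows that $\Gamma$ and $\tilde\Gamma$ have the same nonzero eigenvalues with the same multiplicities. They have the same size, so an orthogonal change of basis in the second pencil makes them equal. The remaining terms give $\operatorname{tr}\Pi_\gamma(B-\tilde B)=0$. $\square$

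*Proof of Corollary 1.* If $n\le1$ in (7), then $B=\tilde B$ and the profiles agree.

Conversely, take a spectral group with $n\ge2$. In an eigenbasis of $\Gamma$, add a large number to the entries $(1,2)$ and $(2,1)$ of $B$. This preserves the traces in (iii) and changes $\operatorname{tr}B^2$, so it changes the profile at $x=0$.

It remains to check that the ordered elements of $\mathcal C(x)$ are admissible curves. Each is continuous, being an ordered root of a real-rooted monic polynomial with continuous coefficients. At every point near $x_0$, it equals one of the $D_i$ that share its value at $x_0$. Its Dini derivatives thus lie in $[-\ell,0]$, where $\ell$ is a common Lipschitz constant. It is therefore nonincreasing and Lipschitz.

In a capacity-limited community, boundedness forces $\Gamma=0$. An eigenvalue of $B$ would then belong to $\mathcal D(x)$ for all $x$, so it would be both positive and negative. Hence there is no nonempty spectral group. $\square$

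*Proof of Corollary 2.* In (7), the polynomial $\det(z\,\mathrm{Id}+x\Gamma-B)$ divides $\prod_i(z+\gamma_ix-\beta_i)$. It is therefore the subproduct over some index set $J$. Thus $\Gamma$ has the simple eigenvalues $\gamma_i$, $i\in J$, and (6) gives $\operatorname{tr}\Pi_{\gamma_i}B=\beta_i$. In an eigenbasis of $\Gamma$, the matrix $\tilde B$ has diagonal $(\beta_i)_{i\in J}$. Appending the other lines as a diagonal block gives the stated form. The converse follows from (6).

By Rellich's theorem [18], the eigenvalues and orthonormal eigenvectors of a symmetric pencil can be chosen analytic on $\mathbb R$. An eigenvalue with unit eigenvector $v$ has derivative $-v^{\mathsf T}\Gamma v\in[-\max_i\gamma_i,-\min_i\gamma_i]$. Section II then provides the required costs and utilities.

Finally, $\tilde M(\lambda,s)$ ranges over all real symmetric matrices with diagonal $(q_i(\lambda,s))_i$. By the Schur–Horn theorem [17], their spectra are exactly the vectors that majorize this diagonal. $\square$

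## Appendix C: Proof of Theorem 2

An affine curve $\beta-\gamma x$ has the response $(\beta-\gamma\lambda)/(1+s\gamma)$, so the stated conditions are sufficient. For necessity, fix $s_0\in S$.

**Step 1: Residues identify prosumers.** By (G1), a real linear functional outside countably many hyperplanes maps the $\mathbf g_i$ to rationally independent numbers $c_i$. With these weights, $\Delta_1=0$ on $\mathbb R\times S$. Lemmas 1 and 2 give

$$\sum_ic_i\Bigl(\frac1{z-q_i(\lambda,s_0)}-\frac1{z-\tilde q_i(\lambda,s_0)}\Bigr)=\sum_{k\ge1}\frac{\Delta_k(\lambda,s_0)}{z^{k+1}}=\frac UV .$$

Call $\lambda$ *regular* if $U(\lambda,\cdot)$ and $V(\lambda,\cdot)$ are coprime. The residue at a point $z$ is $c\cdot e$, where

$$e_i=\mathbf 1\{q_i=z\}-\mathbf 1\{\tilde q_i=z\}.$$

By rational independence, the residue determines $e$. For regular $\lambda$, the roots of $V$ are real and simple, and they are exactly the points with $e\ne0$. Distinct roots have distinct vectors $e$, because a nonzero entry $e_i$ specifies the root as $q_i$ or $\tilde q_i$.

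**Step 2: Curves that differ are affine.** The residue at a root equals $U/\partial_zV$. Hence $V$ divides

$$\prod_{e\in\{0,\pm1\}^I\setminus\{0\}}\bigl(U-(c\cdot e)\,\partial_zV\bigr)$$

for every regular $\lambda$. As $V$ is monic in $z$, it also divides this product in $\mathbb R[\lambda,z]$.

Each irreducible factor $V_0$ of $V$, normalized to be monic in $z$, divides one term of the product. All its roots, at all regular $\lambda$, therefore have the same vector $e$. By Step 1, $V_0$ has degree one in $z$. Its root is a polynomial in $\lambda$ of at most linear growth, so it is affine.

Suppose that $D_i\ne\tilde D_i$. Then $q_i\ne\tilde q_i$ at some regular $\lambda$, and the root $z=q_i$ has $e_i=1$. The affine root through this point has $e_i=1$ at every regular $\lambda$, so it equals $q_i(\cdot,s_0)$ everywhere by continuity. Thus $D_i$ is affine. The same argument with $e_i=-1$ applies to $\tilde D_i$.

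**Step 3: Slopes and intercepts.** Summing over the prosumers whose curves differ gives

$$\sum_i\mathbf g_i\Bigl(\frac{\beta_i-\gamma_i\lambda}{1+s\gamma_i}-\frac{\tilde\beta_i-\tilde\gamma_i\lambda}{1+s\tilde\gamma_i}\Bigr)=0\quad\text{on }\mathbb R\times S.$$

The coefficient of $\lambda$ gives $\sum_{\gamma_i=\gamma}\mathbf g_i=\sum_{\tilde\gamma_i=\gamma}\mathbf g_i$ for every $\gamma>0$. By (G1), the two index sets coincide, so $\gamma_i=\tilde\gamma_i$ for all these $i$. The remaining terms give (8). Under (G2), a nontrivial relation (8) involves at least $2N_r$ prosumers. $\square$

## Appendix D: Proofs of Theorem 3 and Corollary 3

We use Descartes' rule for Laplace transforms [19]. Inside its interval of convergence, the transform of a nonzero piecewise continuous function has at most as many zeros, counted with multiplicity, as the function has sign changes. Let $s_1,\dots,s_k>0$ be distinct, and put $r_j=1/s_j$.

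**Lemma 3.**

(a) For $n\ge1$, a nontrivial real combination of the functions $(1+s_ju)^{-n}$ has at most $k-1$ zeros in $u\ge0$, counted with multiplicity. Hence Hermite interpolation with $k$ conditions at nonnegative nodes is uniquely solvable in their span.

(b) If $\gamma_i,\tilde\gamma_i\ge0$ and $\sum_{i=1}^k(1+s_j\gamma_i)^{-1}=\sum_{i=1}^k(1+s_j\tilde\gamma_i)^{-1}$ for every $j\le k$, then the multisets $\{\gamma_i\}$ and $\{\tilde\gamma_i\}$ agree.

*Proof.* The combination in (a) is the Laplace transform of a function $t^{n-1}\sum_j\alpha_je^{-r_jt}$, which has at most $k-1$ sign changes.

For (b), let $w(u)=\#\{i:\gamma_i\le u\}-\#\{i:\tilde\gamma_i\le u\}$. This integer-valued function has compact support and total variation at most $2k$, so it has at most $k-1$ sign changes. The hypothesis says that

$$\int_0^\infty\frac{w(u)}{(u+r)^2}\,du=\int_0^\infty te^{-rt}\int_0^\infty e^{-tu}w(u)\,du\,dt$$

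vanishes at $r_1,\dots,r_k$. Applying Descartes' rule twice gives $w=0$. $\square$

**Lemma 4.** Let two collections of $k$ piecewise analytic net demand curves all pass through the origin. Suppose that, for each $j\le k$, their aggregates at $s_j$ agree for small $\lambda\ge0$. Then their profiles agree for small $x\ge0$.

*Proof.* For small $x\ge0$, write $D_i(x)=-x\gamma_i(x)$, where $\gamma_i$ is analytic and $\gamma_i(0)\ge0$. The quantity $x_i=\lambda+sq_i$ solves $\lambda=x_i(1+s\gamma_i(x_i))$. By Lagrange inversion, its coefficient of $\lambda^n$ is

$$\tfrac1n[x^{n-1}](1+s\gamma_i(x))^{-n},$$

where $[x^m]$ extracts a coefficient. With $F_{j,n}(u)=(1+s_ju)^{-n}$, the hypothesis becomes

$$[x^{n-1}]\sum_i\bigl(F_{j,n}(\gamma_i(x))-F_{j,n}(\tilde\gamma_i(x))\bigr)=0\qquad(n\ge1,\ j\le k). \tag{9}$$

Let $p(z,x)=\prod_i(z-\gamma_i(x))$, and define $\tilde p$ likewise. The case $n=1$ and Lemma 3(b) give $p(z,0)=\tilde p(z,0)=:p_0(z)$. If $p\ne\tilde p$, then

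$$p-\tilde p=x^{n-1}c(z)+O(x^n)$$

for some $n\ge2$ and some nonzero polynomial $c$ of degree less than $k$.

Take a contour around the roots of $p_0$ that excludes the points $-r_j$. By the residue theorem and integration by parts, the sum in (9) equals

$$-\frac1{2\pi\mathrm i}\oint F_{j,n}'\log\frac p{\tilde p}\,dz=-\frac{x^{n-1}}{2\pi\mathrm i}\oint F_{j,n}'\,\frac c{p_0}\,dz+O(x^n).$$

Thus $\oint\varphi\,c/p_0\,dz=0$ for every $\varphi$ in the span of the functions $(1+s_jz)^{-n-1}$.

The function $c/p_0$ has a pole, say of order $m$ at $z_0$. By Lemma 3(a), we can choose $\varphi$ to match $(z-z_0)^{m-1}$ at $z_0$ and $0$ at the other roots of $p_0$, in each case to the multiplicity of the root. Then $\varphi c/p_0$ has exactly one nonzero residue inside the contour, a contradiction. Hence $p=\tilde p$. $\square$

*Proof of Theorem 3(a).*

**Step 1: First points of disagreement.** Sort each community pointwise, so that $D_1\le\dots\le D_I$. By (3), this preserves the aggregate. It also preserves piecewise analyticity, since finitely many convergent power series have a fixed order on a small right neighborhood.

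Suppose that the profiles differ. For each $i$ with $D_i\ne\tilde D_i$, let

$$x_i=\inf\{x:D_i(x)\ne\tilde D_i(x)\},\qquad X_i=(x_i,D_i(x_i)).$$

The low-price condition makes $x_i$ finite. Let $\mathcal X$ be the set of these points, and let $k_X$ count the indices with $X_i=X$. For $X=(x,q)$, put $\lambda_X(s)=x-sq$. Then $q_i(\lambda,s)=\tilde q_i(\lambda,s)$ for all $\lambda\le\lambda_{X_i}(s)$.

**Step 2: Counting sensitivities.** Call $s$ *blind* if $Q(\cdot,s)=\tilde Q(\cdot,s)$. The functions $\lambda_X$ are distinct affine functions of $s$. Their minimum is attained more than once only at its breakpoints, of which there are at most $|\mathcal X|-1$.

At any other blind $s$, there is a unique minimizer $X$. For $\lambda$ slightly above $\lambda_X(s)$, all terms of $Q-\tilde Q$ cancel except those with $X_i=X$. The aggregates of these $k_X$ curves therefore agree there.

Suppose that this happens for $k_X$ values of $s$ with the same $X$. After translating $X$ to the origin, Lemma 4 shows that the two sublists have equal profiles just to the right of $X$. Both sublists are sorted, so they agree term by term. This contradicts the definition of $X_i$.

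The number of blind values is thus at most

$$|\mathcal X|-1+\sum_{X\in\mathcal X}(k_X-1)\le I-1. \qquad\square$$

*Proof of Theorem 3(b).* Choose $\gamma>0$ so that the numbers $t_j=1/(1+\gamma s_j)$ have distinct subset sums. This is possible because they are linearly independent rational functions of $\gamma$.

In the $(x,q)$-plane, let $v_j=(s_jt_j,t_j)$, and let $L_k$ be the line $q+\gamma x=k$ for $k=0,\dots,I-1$. Translation by $v_j$ raises $q+\gamma x$ by one and preserves $x-s_jq$. The points $v_A=\sum_{j\in A}v_j$, for $A\subseteq\{1,\dots,I-1\}$, are distinct, and $v_A\in L_{|A|}$.

Take a short segment of $L_0$ centered at the origin, and a decreasing two-piece detour above it with the same endpoints. Make the detour so small that its translates by the $v_A$ are disjoint and the modified lines do not meet. Both communities start from the lines $L_k$. The first inserts the translated detours with $|A|$ even, and the second inserts those with $|A|$ odd.

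For $j\notin A$, the detours at $v_A$ and $v_{A\cup\{j\}}$ change $Q(\cdot,s_j)$ by the same function of $\lambda$. The effects of disjoint detours add. The aggregates therefore agree at every $s_j$.

Translate the whole configuration along $(s_1,1)$ until $Q(0,s_1)=0$, and then truncate all curves at $\pm K$ for a large $K$. Both operations preserve the equalities. At the equilibrium price $0$, the smallest net demand lies on the detour in the first community and on the unmodified line in the second. The two lists differ. $\square$

*Proof of Corollary 3.* Let $\mathcal L$ and $\tilde{\mathcal L}$ be the collections of lines that extend the low-price pieces. Their aggregates are affine in $\lambda$ and equal $Q$ and $\tilde Q$ for very negative $\lambda$. They therefore agree at every sensitivity used.

For (a), comparing slopes and applying Lemma 3(b) gives $\gamma_i=\tilde\gamma_i$ after relabeling. The matrix $\bigl(1/(1+s_j\gamma_i)\bigr)$ is nonsingular by Lemma 3(a), so the intercepts agree too. Theorem 3(a) now applies.

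For (b), the collections $\mathcal D\uplus\tilde{\mathcal L}$ and $\tilde{\mathcal D}\uplus\mathcal L$ have $2I$ curves each, agree at low prices, and have equal aggregates at $2I$ values of $s$. By Theorem 3(a), they are equal for all $x$. Now $\mathcal L$ consists of $I$ positive constants, whereas all elements of $\mathcal D(x)$ are negative for large $x$. Hence $\mathcal L(x)=\tilde{\mathcal L}(x)$ for large $x$, and so for all $x$. Cancelling gives $\mathcal D=\tilde{\mathcal D}$. $\square$

## Appendix E: Proof of Proposition 2

Use unit weights in Lemma 1, and assume $\delta>0$, since the case $\delta=0$ follows by a limit. For $s\in[s_0,2s_0]$, every $\Delta_k$ vanishes when $\lambda\le x_0-2s_0\ell$.

For $0<h\le1$, let $\psi$ be a fixed smooth probability density rescaled to have support in $[s_0,(1+h)s_0]$. By (4), the $(k-1)$-th derivative of $\lambda\mapsto\int\psi\Delta_k\,ds$ is bounded by $C\delta h^{1-k}$ for $\lambda\le\lambda_1$. Integrating $k-1$ times and using Lipschitz continuity in $s$ gives

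$$|\Delta_k(\lambda_1,s_0)|\le C(h+\delta h^{1-k}),\qquad k\le I.$$

Take $h=\delta^{1/I}$. By Newton's identities, the monic polynomials whose roots are the two lists have coefficients within $C\delta^{1/I}$. Ostrowski's theorem [20] states that the roots of two monic polynomials of degree $I$, with bounded coefficients that differ by at most $\epsilon$, can be matched within $C\epsilon^{1/I}$. For real roots the sorted matching is optimal, which proves the bound.

For the last claim, let $t_i$ and $\tilde t_i$ be the points where the Chebyshev polynomial of degree $I$ equals $1/2$ and $-1/2$, respectively. Their first $I-1$ power sums agree. For small $\epsilon>0$, take

$$D_i(x)=-(1+\epsilon t_i)\max(x,0),\qquad\tilde D_i(x)=-(1+\epsilon\tilde t_i)\max(x,0).$$

Taylor expansion in $\epsilon$ gives $Q-\tilde Q=O(\epsilon^I)$ uniformly on $(-\infty,1]\times[s_0,2s_0]$. The sorted net demands at $(1,s_0)$ differ by order $\epsilon$, so no exponent above $1/I$ is possible. $\square$
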